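# Near-Optimal Hierarchical Clustering with Gaussian Similarities Has Average Sensitivity $\tilde\Theta(1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering can be trusted only if it fits the data and survives the loss of a data point. Hara et al. (2024) bounded the average sensitivity of a divisive algorithm for Gaussian similarities. Their bound grows with the number $n$ of points and the depth of the tree, and it comes with no guarantee on the cost of the hierarchy. In the same model, we give an algorithm whose expected Dasgupta cost is at most $\mathrm{OPT}+\varepsilon n^3$ and whose average sensitivity under shared randomness is $O(\varepsilon^{-1}\log^5(1/\varepsilon))$. This bound is independent of $n$, the depth, the dimension and the bandwidth. For fixed $\varepsilon$, the algorithm runs in near-linear time. We also prove that every algorithm with this accuracy has average sensitivity $\Omega(\min\{n,1/\varepsilon\})$, even on the real line.

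## 1 Introduction

Hierarchical clustering summarizes a dataset by a tree of nested clusters. Analysts draw conclusions from this tree, so it should change little when a data point is missing. Average sensitivity (Varma and Yoshida, 2021) quantifies this requirement as the expected change in the output when a random data point is deleted.

Hara et al. (2024) introduced this measure for hierarchical clustering. They use the similarities $w(x,x')=\exp(-\alpha\|x-x'\|^2)$. Their algorithm SHC splits clusters recursively, selecting a cut defined by two centroids with the exponential mechanism at inverse temperature $\lambda$. Their main result (Theorems 5.3 and 6.1 there) bounds the average sensitivity, also under shared randomness, by
$$O\big(D(\lambda w_X/n+\log(nw_X))\big),$$
where $D$ is the depth and $w_X$ is the total similarity. The accompanying quality guarantee concerns a single split, whose expected sparsity is within $O(\log(\lambda w_X)/\lambda)$ of the best two-centroid cut. When the average similarity is constant, making this error small requires $\lambda\ge1$, and then the sensitivity bound is no better than the trivial $O(n)$. The result therefore leaves open whether a hierarchy can be both stable and nearly optimal.

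In this work, we determine the trade-off between average sensitivity and additive error in Dasgupta's cost, up to a factor polylogarithmic in $1/\varepsilon$. This cost is the main quality measure in the experiments of Hara et al. We keep their similarities and their distance between trees.

| | Average sensitivity | Expected cost | Time |
|---|---|---|---|
| Hara et al. (2024) | $O(D(\lambda w_X/n+\log(nw_X)))$ | no guarantee | $O(Dn^3)$ |
| Theorems 5.3–5.5 | $O(\varepsilon^{-1}\log^5(1/\varepsilon))$ | $\mathrm{OPT}+\varepsilon n^3$ | near-linear for fixed $\varepsilon$ |
| Theorem 6.1 | $\Omega(\min\{n,1/\varepsilon\})$ | $\mathrm{OPT}+\varepsilon n^3$ | any |

Our algorithm also protects against each individual deletion. For every point $x$, with probability $1-\tilde O(1/\varepsilon)/n$, deleting $x$ from the data only removes its leaf from the tree.

The algorithm learns from a small sample a classifier that sends points to the leaves of a fixed tree. Sampling alone would give a sensitivity proportional to the sample size, and even estimating a mean to accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-2})$ samples. To reach the exponent one, we make the learner itself stable, although it must find a nearly optimal solution to a nonconvex problem in high dimension.

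## 2 Related Work

**Hierarchical Clustering** Dasgupta (2016) defined the cost that we use, and Moseley and Wang (2017) studied its complement, the revenue. Vainstein et al. (2021) showed that a tree with $O(1/\varepsilon)$ internal nodes nearly attains the optimal revenue. Combining this with the partition tester of Goldreich et al. (1998), they obtained approximation schemes for dense instances. Lemma 5.1 is a variant of their structural result. They do not study sensitivity.

**Average Sensitivity** Besides Hara et al. (2024), the closest work is that of Li et al. (2025) on hierarchical $k$-median. They bound the sensitivity of the $k$-th level by $O(k\log n/\varepsilon)$, with an approximation ratio that depends on $k$, the dimension and the aspect ratio. Their objective and distance differ from ours. Fleming and Yoshida (2024) and Yoshida and Zhang (2026) prove sensitivity lower bounds for approximating constraint satisfaction problems.

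**Exponential Mechanisms** Our learner uses two variants of the exponential mechanism (McSherry and Talwar, 2007). The first is built on the recursion in Parisi's formula for spin glasses (see Panchenko, 2013). It is related to the multiscale Gibbs distributions of Asadi and Abbe (2020). Our analysis of it is inspired by the variational representation of Auffinger and Chen (2015) and by stochastic localization (Eldan, 2013). The second is the regularized exponential mechanism of Gopi et al. (2022). We prove the properties that we need of both.

## 3 Preliminaries

We write $d_{\mathrm{TV}}$ for total variation distance. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Hierarchical Clustering

A dataset $X$ consists of $n$ points in $\mathbb R^d$ with distinct identifiers, so locations may coincide. Fix $\alpha>0$, let $w(x,x')=\exp(-\alpha\|x-x'\|^2)$, and let $w_X$ be the sum of $w$ over unordered pairs of distinct points.

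A *hierarchical clustering* is an ordered rooted tree $T$ whose leaves are the points of $X$ and whose internal nodes have two children. Its *cost* is
$$\mathrm{cost}(T)=\sum_{\{x,x'\}}w(x,x')\,n_T(x,x'),$$
where $n_T(x,x')$ counts the leaves below the lowest common ancestor (LCA) of $x$ and $x'$. The minimum cost is $\mathrm{OPT}$.

For leaves $y,y',y''$ of a binary tree, not necessarily distinct, write $yy'|y''$ if $y''$ is outside the subtree rooted at the LCA of $y$ and $y'$. The normalized revenue is
$$\mathrm{rev}(T):=\frac1{n^3}\sum_{x,x',x''\in X}w(x,x')\,1[xx'|x'']=\frac{n(n-1)+2nw_X-2\,\mathrm{cost}(T)}{n^3}.\tag{1}$$

**Fact 3.1.** *Order the leaves from left to right and fix $y',y''$. Then $I_1(y',y''):=\{y:yy'|y''\}$ is an interval, and $\{y:y'y''|y\}$ is the complement of an interval $I_2(y',y'')$.*

Indeed, $I_2$ is the leaf set of the LCA of $y'$ and $y''$. The set $I_1$ is the leaf set of the child of this LCA that contains $y'$, or is empty if $y'=y''$.

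### 3.2 Probabilistic Tools

The first tool is a standard form of correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002).

**Lemma 3.2.** *Let $(E_c)_{c\in\mathcal C}$ be finitely many independent exponential variables of mean one. For a distribution $P$ on $\mathcal C$, let $\mathrm{Draw}(P)=\arg\min_cE_c/P(c)$. Then $\mathrm{Draw}(P)\sim P$, and $\Pr[\mathrm{Draw}(P)\ne\mathrm{Draw}(P')]\le2d_{\mathrm{TV}}(P,P')$.*

*Proof.* Among independent exponential variables, each is the smallest with probability proportional to its rate. This gives the first claim. Let $\delta=d_{\mathrm{TV}}(P,P')$. Both draws return $c$ if $E_c/\min\{P(c),P'(c)\}<E_{c'}/\max\{P(c'),P'(c')\}$ for all $c'\neq c$. This event has probability at least $\min\{P(c),P'(c)\}/(1+\delta)$. Summing over $c$ gives $(1-\delta)/(1+\delta)\ge1-2\delta$. $\square$

**Lemma 3.3** (Brascamp and Lieb (1976)). *If $u$ has density proportional to $e^{-F}$, where $F$ is smooth and $\nabla^2F\succeq\kappa I$ with $\kappa>0$, then $\mathrm{Var}\,h(u)\le\kappa^{-1}\mathbf E\|\nabla h(u)\|^2$ for every smooth Lipschitz function $h$.*

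## 4 Average Sensitivity of Hierarchical Clustering

This section recalls the definitions of Hara et al. (2024).

### 4.1 Distance between Hierarchical Clusterings

The *address* of a node is the string in $\{0,1\}^*$ recording the left and right turns from the root to it. Let $T[b]$ be the set of points below address $b$, which is empty if there is no such node. For trees $T$ on $X$ and $T'$ on $X\setminus\{x\}$, their recursively defined distance equals
$$d_x(T,T')=\big|\{b:\ T[b0]\setminus\{x\}\ne T'[b0]\ \text{ or }\ T[b1]\setminus\{x\}\ne T'[b1]\}\big|.$$
Only addresses of internal nodes of $T$ or $T'$ are counted, so $d_x\le2n$.

Let $T-x$ be the tree obtained by deleting the leaf $x$ and putting its sibling subtree in place of its parent. This changes addresses, so $d_x(T,T-x)$ need not be small.

### 4.2 Average Sensitivity

Let $\mathrm{EM}_x$ denote the minimum of $\mathbf E\,d_x$ over couplings of two random trees. The *average sensitivity* of an algorithm $A$ on $X$, and its *average sensitivity under shared randomness*, are respectively
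$$\frac1n\sum_{x\in X}\mathrm{EM}_x\big(A(X),A(X\setminus\{x\})\big)\qquad\text{and}\qquad\frac1n\sum_{x\in X}\mathbf E_\pi\,d_x\big(A_\pi(X),A_\pi(X\setminus\{x\})\big).$$
Here $A_\pi$ is $A$ run with the random string $\pi$. The second quantity is an upper bound on the first. We divide $\pi$ into independent blocks: one common block and one block for each identifier.

## 5 Stable Near-Optimal Hierarchical Clustering

### 5.1 Algorithm Description

Fix $\varepsilon\in(0,1/2]$. Let $k$ be the least power of two with $k\ge1/\varepsilon$, and let $r=\lceil\varepsilon^{-2}\rceil$ and $N=\lceil\varepsilon^{-3}\rceil$. The algorithm has three ingredients.

The first is a tree that serves for all datasets.

**Lemma 5.1.** *One can construct in $\mathrm{poly}(k)$ time a binary tree $U$ of depth at most $4k$, with a leaf set $Y$ of size between $k$ and $k^3$, that has the following property. For every hierarchical clustering $T$ of any dataset $X$, there is a labeling $y:X\to Y$ with*
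$$\mathrm{rev}(y):=\frac1{n^3}\sum_{x,x',x''\in X}w(x,x')\,1[y(x)y(x')|y(x'')]\ \ge\ \mathrm{rev}(T)-\frac6k.$$

The second is the random feature map of Rahimi and Recht (2007). Draw independent $\omega_1,\dots,\omega_r\sim\mathcal N(0,2\alpha I)$. Take the unit vector $r^{-1/2}(\cos\langle\omega_i,x\rangle,\sin\langle\omega_i,x\rangle)_{i\le r}$, round each coordinate toward zero to a multiple of $1/r$, and call the result $\psi(x)$. It lies in the finite set $\Omega$ of vectors in $(r^{-1}\mathbb Z)^{2r}$ of norm at most one.

Before rounding, the inner product of two features has mean $w(x,x')$ and variance at most $1/r$. Rounding moves a feature by at most $\sqrt{2/r}$. Hence
$$\mathbf E\,|\langle\psi(x),\psi(x')\rangle-w(x,x')|\le4\varepsilon.\tag{2}$$

The third is a stable learner. For $e=(\psi,y)$, $e'=(\psi',y')$ and $e''=(\psi'',y'')$ in $\Omega\times Y$, let
$$t(e,e',e'')=\langle\psi,\psi'\rangle\,1[yy'|y'']\in[-1,1].$$
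Extend $t$ trilinearly to signed measures on $\Omega\times Y$, and set $Q(\mu)=t(\mu,\mu,\mu)$.

A *classifier* $c$ assigns to each $\psi\in\Omega$ a distribution $c(\cdot\mid\psi)$ on $Y$. For a distribution $\nu$ on $\Omega$, let $\nu\otimes c$ be the resulting joint distribution on $\Omega\times Y$. For $S=(\psi_1,\dots,\psi_N)\in\Omega^N$, let $\nu_S$ be its empirical distribution, and let
$$\mathrm{opt}(S)=\max_{y_1,\dots,y_N\in Y}Q\Big(\frac1N\sum_i\delta_{(\psi_i,y_i)}\Big).$$

**Lemma 5.2.** *Given $\varepsilon$, one can deterministically compute in time $\exp(\mathrm{poly}(1/\varepsilon))$ a finite set $\mathcal C$ of classifiers, each evaluable in $\mathrm{poly}(1/\varepsilon)$ time, and distributions $(P_S)_{S\in\Omega^N}$ on $\mathcal C$ such that:*

1. *$\mathbf E_{c\sim P_S}Q(\nu_S\otimes c)\ge\mathrm{opt}(S)-O(\varepsilon)$ for every $S$.*
2. *If $S$ and $S'$ differ in one entry, then $d_{\mathrm{TV}}(P_S,P_{S'})\le\tau$, where $\tau=O\big(\log^5(1/\varepsilon)/(\varepsilon N)\big)$.*

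**Algorithm 1: AnnealHC$(X,\alpha,\varepsilon)$**

1. If $n\le1/\varepsilon$, return an optimal tree found by exhaustive search.
2. Draw $\omega_1,\dots,\omega_r$ and compute $\psi(x)$ for all $x\in X$.
3. For $i=1,\dots,N$, give each point a fresh uniform priority in $[0,1]$, and let $\psi_i$ be the feature of the point with least priority. Let $S=(\psi_1,\dots,\psi_N)$.
4. Let $c=\mathrm{Draw}(P_S)$.
5. For each $x$, draw $y(x)\sim c(\cdot\mid\psi(x))$. The *string* of $x$ is the address of $y(x)$ in $U$, followed by an infinite sequence of fair bits that are generated on demand.
6. Return the compressed trie of the strings. That is, recursively split each set of at least two points at the first position where its strings disagree, sending bit $0$ to the left.

Steps 2 and 4 use the common block of $\pi$. The priorities, label and bits of $x$ are drawn from separate parts of the block of $x$.

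### 5.2 Theoretical Properties

We count real arithmetic, elementary functions and standard random variates at unit cost.

**Theorem 5.3.** *The expected running time of AnnealHC is $O(n\log n)+nd\cdot\mathrm{poly}(1/\varepsilon)+\exp(\mathrm{poly}(1/\varepsilon))$.*

Next, the output competes with all hierarchical clusterings.

**Theorem 5.4.** *The output $T$ satisfies $\mathbf E\,\mathrm{cost}(T)\le\mathrm{OPT}+O(\varepsilon n^3)$.*

Rescaling $\varepsilon$ by a constant makes the error $\varepsilon n^3$. Our main theorem bounds the sensitivity.

**Theorem 5.5.** *For every $X$ and $\alpha$, the average sensitivity of AnnealHC under shared randomness is*
$$O\big(\min\{n,\ \varepsilon^{-1}\log^5(1/\varepsilon)\}\big).$$
*Moreover, for every $x\in X$, the outputs $T$ on $X$ and $T'$ on $X\setminus\{x\}$, computed with the same random string, satisfy*
$$\Pr[T'\ne T-x]=O\Big(\frac{\log^5(1/\varepsilon)}{\varepsilon n}\Big).$$

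For dense similarities, the additive guarantee becomes multiplicative.

**Corollary 5.6.** *For $\delta\in(0,1]$, there is an algorithm with average sensitivity $\tilde O(1/(\varepsilon\delta^2))$ under shared randomness whose expected cost is at most $(1+\varepsilon)\mathrm{OPT}$ whenever $w_X\ge\delta n^2$.*

## 6 Lower Bound

The dependence on $\varepsilon$ in Theorem 5.5 is optimal up to the logarithmic factor. This holds without any restriction on running time and without requiring shared randomness.

**Theorem 6.1.** *Let $\alpha>0$, $0<\varepsilon\le10^{-5}$ and $n\ge20$. Suppose that an algorithm outputs a hierarchical clustering of expected cost at most $\mathrm{OPT}+\varepsilon|X|^3$ for every dataset $X$ on the real line. Then its average sensitivity is $\Omega(\min\{n,1/\varepsilon\})$ on some such dataset with $n/2\le|X|\le n$.*

## 7 Conclusions

We showed that, for Gaussian similarities, the best average sensitivity compatible with additive error $\varepsilon n^3$ is $\min\{n,1/\varepsilon\}$, up to a factor $O(\log^5(1/\varepsilon))$. Our guarantee concerns the cost of the whole tree rather than the sparsity of each split, and it is most informative when the similarities are dense. The preprocessing is exponential in $\mathrm{poly}(1/\varepsilon)$, and we do not claim that the algorithm is practical. Whether the logarithmic factor is needed remains open.

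## A Proof of Lemma 5.1

We use a simple version of the heavy-path construction of universal trees (Gawrychowski and Łopuszański, 2017), keeping track of the depth. An *embedding* of one binary tree in another is an injection of leaves that preserves the truth value of $yy'|y''$.

**The tree.** Let $\mathrm{comb}(T_1)=T_1$, and let $\mathrm{comb}(T_1,\dots,T_h)$ have the two subtrees $T_1$ and $\mathrm{comb}(T_2,\dots,T_h)$. Suppose $y,y',y''$ lie in $T_i,T_{i'},T_{i''}$. If $i\ne i'$, then $yy'|y''$ holds exactly when $i''<\min\{i,i'\}$. If $i=i'$, it holds exactly when $i''\ne i$ or it holds inside $T_i$. Thus, embedding the components of one comb into a subsequence of the components of another embeds the first comb.

For powers of two, define sequences $\Sigma_1=(1)$ and $\Sigma_k=(\Sigma_{k/2},k,\Sigma_{k/2})$. Every sequence of positive integers with sum at most $k$ is dominated termwise by a subsequence of $\Sigma_k$. To see this, match the first term at which the partial sum exceeds $k/2$ to the middle entry, and apply induction to the terms on each side. If there is no such term, use the first copy of $\Sigma_{k/2}$.

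Let $U_1$ be a leaf. Let $U_k$ be the comb of the trees $U_{\min\{j,k/2\}}$, where $j$ runs through $\Sigma_k$. Consider any binary tree with between $2$ and $k$ leaves. Following the larger child from the root writes it, up to swapping children, as a comb whose components have at most $k/2$ leaves each. By induction, it embeds in $U:=U_k$. In particular, $|Y|\ge k$.

The sequence $\Sigma_k$ has length $2k-1$ and has $2^i$ entries equal to $k/2^i$. By induction, $U_k$ has depth at most $2k+4(k/2)=4k$, and its number of leaves is at most $k^3(1/8+\sum_{i\ge1}4^{-i})\le k^3$.

**The labeling.** Cut the left-to-right order of the leaves of $T$ into at most $k$ blocks of size at most $\lceil n/k\rceil$. Choose one representative in each block, and write $\bar x$ for the representative of $x$. For any interval $I$, at most $2(\lceil n/k\rceil-1)\le 2n/k$ points satisfy $1[x\in I]\ne1[\bar x\in I]$.

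Replace the three arguments of $1[xx'|x'']$ by their representatives, one at a time. By Fact 3.1, this changes the indicator for at most $6n^3/k$ triples in total. Embed the tree induced on the representatives in $U$, and let $y(x)$ be the image of $\bar x$. The lemma follows because $0\le w\le1$. $\square$

## B Proof of Lemma 5.2

Section B.1 gives a stable way to release a noisy vector describing a nearly optimal solution. Section B.2 shows that a vector of small norm suffices for our objective. Section B.3 converts the noisy vector into a classifier, and Section B.4 makes the construction finite.

### B.1 An Annealed Exponential Mechanism

Let $\mathcal P$ be a compact subset of a Euclidean space. Each $p\in\mathcal P$ has a value $f(p)\in\mathbb R$ and a vector $z(p)$, both continuous in $p$. Assume that every $z(p)$ lies in the convex hull of a set $\mathcal V$ of at most $M$ vectors, each of norm at most $R$. Put
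$$\|a\|_{\mathcal V}=\max_{v\in\mathcal V}|\langle a,v\rangle|,\qquad\Gamma=R\sqrt{2\ln(2M)}\ge R.$$

The parameters are $\sigma>0$ and an integer $K\ge1$. Let $\lambda_j=2^j/(\sigma R)$ and $\Lambda=\sigma^2\sum_{j=1}^K\lambda_j$, and let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$. Define
$$G(p,a)=f(p)-\tfrac\Lambda2\|z(p)\|^2+\langle a,z(p)\rangle,\qquad\Phi_K(a)=\max_{p\in\mathcal P}G(p,a),$$
$$\Phi_{j-1}(a)=\frac1{\lambda_j}\ln\int e^{\lambda_j\Phi_j(a+\xi)}\gamma(\xi)\,d\xi\qquad(1\le j\le K).$$
Each $\Phi_j$ is $R$-Lipschitz, so the integrals are finite.

The mechanism starts at $a_0=0$. For $j=1,\dots,K$, it draws $\xi_j$ from the density
$$\gamma(\xi)\exp\big(\lambda_j(\Phi_j(a_{j-1}+\xi)-\Phi_{j-1}(a_{j-1}))\big)\tag{3}$$
and sets $a_j=a_{j-1}+\xi_j$. Let $\hat z_0=0$ and $\hat z_j=\xi_j/(\sigma^2\lambda_j)$. The output is $\hat z_K$. The set $\mathcal V$ is used only in the analysis.

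Let $\mathbf p$ be a measurably chosen maximizer of $G(\cdot,a_K)$, and let $\mathbf z=z(\mathbf p)$. Let $\mathcal F_j$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_j$. The key fact is that every step is a sub-Gaussian observation of the final vector $\mathbf z$.

**Lemma B.1.** *Let $W_j=\xi_j-\sigma^2\lambda_j\mathbf z$. For every vector $v$,*
$$\mathbf E[e^{\langle v,W_j\rangle}\mid\mathcal F_{j-1}]\le e^{\sigma^2\|v\|^2/2}.$$
*Consequently, $\mathbf E[W_j\mid\mathcal F_{j-1}]=0$, and*
$$\mathbf E\|a_K-\Lambda\mathbf z\|_{\mathcal V}\le K\sigma\Gamma,\qquad\mathbf E\|\hat z_j-\mathbf z\|_{\mathcal V}\le\Gamma R\,2^{-j}\quad(0\le j\le K).\tag{4}$$

*Proof.* Fix a vector $h$, and let $D_i=\Phi_i(a_i+h)-\Phi_i(a_i)$. Since $\mathbf p$ is a candidate in the maximum defining $\Phi_K(a_K+h)$, we have $D_K\ge\langle h,\mathbf z\rangle$. By (3), $\mathbf E[e^{\lambda_iD_i}\mid\mathcal F_{i-1}]=e^{\lambda_iD_{i-1}}$.

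For $i>j$ we have $\lambda_j\le\lambda_i$, so Jensen's inequality gives $\mathbf E[e^{\lambda_jD_i}\mid\mathcal F_{i-1}]\le e^{\lambda_jD_{i-1}}$. Iterating,
$$\mathbf E[e^{\lambda_j\langle h,\mathbf z\rangle}\mid\mathcal F_j]\le e^{\lambda_jD_j}.$$
Using $\gamma(\xi)e^{-\langle h,\xi\rangle/\sigma^2}=\gamma(\xi+h)e^{\|h\|^2/(2\sigma^2)}$, we obtain
$$\mathbf E[e^{-\langle h,W_j\rangle/\sigma^2}\mid\mathcal F_{j-1}]\le e^{\|h\|^2/(2\sigma^2)}\int\gamma(\xi+h)\,e^{\lambda_j(\Phi_j(a_{j-1}+\xi+h)-\Phi_{j-1}(a_{j-1}))}d\xi.$$
The integral equals one. Taking $h=-\sigma^2v$ proves the first claim, and expanding at $v=0$ gives the conditional mean.

The sub-Gaussian maximal inequality over $\pm\mathcal V$ gives $\mathbf E\|W_j\|_{\mathcal V}\le\sigma\Gamma$. Now (4) follows from $a_K-\Lambda\mathbf z=\sum_jW_j$ and $\hat z_j-\mathbf z=W_j/(\sigma^2\lambda_j)$. For $j=0$, use $\|\mathbf z\|_{\mathcal V}\le R^2\le\Gamma R$. $\square$

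Next, we show that $\mathbf p$ is nearly optimal.

**Lemma B.2.** *$\mathbf Ef(\mathbf p)\ge\max f-3K\sigma\Gamma$.*

*Proof.* Let $p^*$ maximize $f$. Backward induction gives
$$\Phi_j(a)\ge f(p^*)+\langle a,z(p^*)\rangle-\frac{\sigma^2}2\sum_{i\le j}\lambda_i\|z(p^*)\|^2,$$
so $\Phi_0(0)\ge\max f$.

Let $\bar z_j=\mathbf E[\mathbf z\mid\mathcal F_{j-1}]$. By Lemma B.1, the density (3) has mean $\sigma^2\lambda_j\bar z_j$. A distribution with mean $v$ has Kullback–Leibler divergence at least $\|v\|^2/(2\sigma^2)$ from $\gamma$. The divergence of (3) equals $\lambda_j\mathbf E[\Phi_j(a_j)-\Phi_{j-1}(a_{j-1})\mid\mathcal F_{j-1}]$. Dividing by $\lambda_j$ and summing over $j$,
$$\mathbf E\,\Phi_K(a_K)\ge\max f+\sum_j\frac{\sigma^2\lambda_j}2\mathbf E\|\bar z_j\|^2.$$
On the other hand, $\Phi_K(a_K)=f(\mathbf p)+\frac\Lambda2\|\mathbf z\|^2+\langle a_K-\Lambda\mathbf z,\mathbf z\rangle$. By (4) and the orthogonality of conditional expectation,
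$$\mathbf Ef(\mathbf p)\ge\max f-K\sigma\Gamma-\sum_j\frac{\sigma^2\lambda_j}2\mathbf E\|\mathbf z-\bar z_j\|^2.$$
The vector $\hat z_{j-1}$ is $\mathcal F_{j-1}$-measurable, and both $\mathbf z$ and $\bar z_j$ lie in the convex hull of $\mathcal V$. Hence
$$\mathbf E\|\mathbf z-\bar z_j\|^2=\mathbf E\langle\mathbf z-\hat z_{j-1},\mathbf z-\bar z_j\rangle\le2\,\mathbf E\|\mathbf z-\hat z_{j-1}\|_{\mathcal V}\le4\Gamma R\,2^{-j}.$$
Each term of the last sum is therefore at most $2\sigma\Gamma$. $\square$

Finally, we bound the effect of changing the input. The inverse temperature doubles at every step, but by (4) the uncertainty about $\mathbf z$ halves, and the two effects cancel.

**Lemma B.3.** *Let $(f_\theta,z_\theta)_{\theta\in[0,1]}$ be instances with common $\mathcal P$ and $\mathcal V$, given by polynomials in $(\theta,p)$. Suppose that a function $H$ is $B$-Lipschitz with respect to $\|\cdot\|_{\mathcal V}$, and that for every $\theta\in(0,1)$, every $a$ and every maximizer $p$ of $G_\theta(\cdot,a)$,*
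$$|\partial_\theta G_\theta(p,a)-H(z_\theta(p))|\le B\,\|a-\Lambda z_\theta(p)\|_{\mathcal V}.\tag{5}$$
*Then the outputs for $\theta=0$ and $\theta=1$ are within total variation distance $2BK\Gamma(2^K/R+1/\sigma)$.*

*Proof.* A dot denotes $\partial_\theta$. The function $\Phi_K$ is Lipschitz in $\theta$, with a constant growing at most linearly in $\|a\|$, and the same follows for each $\Phi_j$. By Fubini's theorem, for almost every $\theta$ the derivative $\dot\Phi_K(a)$ exists for almost every $a$. Fix such a $\theta\in(0,1)$.

If $p$ is a maximizer at $(\theta,a)$, then $\Phi_K(a)-G(p,a)$, as a function of the parameter, is nonnegative and vanishes at $\theta$. Thus, almost surely,
$$\Xi:=\dot\Phi_K(a_K)=\partial_\theta G_\theta(\mathbf p,a_K).$$
The Gaussian tails justify differentiating the recursion under the integral. This gives $\dot\Phi_j(a_j)=\mathbf E[\Xi\mid\mathcal F_j]=:\Xi_j$. By (3), the logarithm of the joint density of $(\xi_1,\dots,\xi_K)$ has derivative $\sum_j\lambda_j(\Xi_j-\Xi_{j-1})$.

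Since $H(\hat z_{j-1})$ is $\mathcal F_{j-1}$-measurable, (4) and (5) give
$$\tfrac12\mathbf E|\Xi_j-\Xi_{j-1}|\le\mathbf E|\Xi-H(\hat z_{j-1})|\le BK\sigma\Gamma+B\Gamma R\,2^{1-j}.$$
Multiply by $\lambda_j=2^j/(\sigma R)$ and sum over $j$. Half the $L^1$ norm of the derivative of the joint density is then at most $2BK\Gamma(2^K/R+1/\sigma)$. The density is absolutely continuous in $\theta$, so integrating over $[0,1]$ completes the proof. $\square$

### B.2 A Low-Norm Representation of the Revenue

Encoding each label by a separate coordinate would lose powers of $|Y|$. We use the interval structure of Fact 3.1 to lose only logarithms.

Let $\ell=\lceil\log_2|Y|\rceil+1=\Theta(\log(1/\varepsilon))$. Number $Y$ from left to right, and let $\mathcal D$ be the family of dyadic subintervals of $I_0=\{1,\dots,2^{\ell-1}\}$. Let $\rho(y)=(1[y\in I])_{I\in\mathcal D}$, so that $\|\rho(y)\|^2=\ell$.

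Every interval $I$ is a disjoint union of at most $2\ell$ dyadic intervals. Let $\chi(I)\in\{0,1\}^{\mathcal D}$ indicate a smallest such decomposition. Then $\langle\chi(I),\rho(y)\rangle=1[y\in I]$. Define
$$\Psi(e)=(\psi\otimes\rho(y),\ \rho(y)),$$
$$V(e',e'')=\Big(2\psi'\otimes\chi(I_1(y',y'')),\ \ \langle\psi',\psi''\rangle\big(\chi(I_0)-\chi(I_2(y',y''))\big)\Big).$$
These vectors have dimension $\mathrm{poly}(1/\varepsilon)$, and $\|\Psi\|^2\le2\ell$ and $\|V\|^2\le11\ell$. By Fact 3.1,
$$\langle V(e',e''),\Psi(e)\rangle=t(e,e',e'')+t(e',e,e'')+t(e',e'',e).$$
Set $m(\mu)=\int\Psi\,d\mu$ and $g(\mu)=\iint V\,d\mu\,d\mu$. The derivative of $Q$ at $\mu$ in the direction of a signed measure $\delta$ is therefore $\langle g(\mu),m(\delta)\rangle$.

**Lemma B.4.** *Let $s=4\ell^2$. For all probability measures $\mu,\mu'$ on $\Omega\times Y$,*
$$Q(\mu')\ge Q(\mu)+\langle g(\mu),m(\mu')-m(\mu)\rangle-s\|m(\mu')-m(\mu)\|^2.$$

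*Proof.* Let $\delta=\mu'-\mu$ and $\mu_\theta=\mu+\theta\delta$. Since $t$ is symmetric in its first two arguments,
$$\frac{d^2}{d\theta^2}Q(\mu_\theta)=2t(\delta,\delta,\mu_\theta)+4t(\mu_\theta,\delta,\delta).$$

For fixed $y''$, the relation $yy'|y''$ holds exactly when $y$ and $y'$ lie in the same subtree $C$ hanging off the path from the root to $y''$. Hence $t(\delta,\delta,e'')=\sum_C\|\int_{y\in C}\psi\,d\delta\|^2\ge0$. By Taylor's theorem, it remains to show that $|t(e,\delta,\delta)|\le2\ell^2\|m(\delta)\|^2$ for every $e=(\psi,y)$.

Let $C_0=\{y\}$, and let $C_1,\dots,C_h$ be the leaf sets hanging off the path from $y$ up to the root, in this order. For $y'\in C_i$ and $y''\in C_j$, we have $yy'|y''$ exactly when $i<j$.

Group the pairs $i<j$ by the most significant bit in which they differ. Since $h<2^{\ell-1}$, there are at most $\ell$ groups. Within a group, fix the higher bits. The corresponding pairs $(y',y'')$ form a rectangle $E_b\times E'_b$, indexed by the string $b$ of higher bits. The sets $E_b$ in a group are pairwise disjoint, and so are the sets $E'_b$. Each of these sets is a union of consecutive $C_i$. It is thus a difference of two nested intervals, and hence a disjoint union of at most $4\ell$ dyadic intervals.

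Put $\delta_1(E)=\int_{y'\in E}\langle\psi,\psi'\rangle\,d\delta(e')$ and $\delta_2(E)=\int_{y'\in E}d\delta(e')$. Since $\|\psi\|\le1$, we have $\sum_{I\in\mathcal D}(\delta_1(I)^2+\delta_2(I)^2)\le\|m(\delta)\|^2$. By Cauchy–Schwarz, the contribution of one group to $t(e,\delta,\delta)$ satisfies
$$\Big|\sum_b\delta_1(E_b)\delta_2(E'_b)\Big|\le\frac12\sum_b\big(\delta_1(E_b)^2+\delta_2(E'_b)^2\big)\le2\ell\sum_{I\in\mathcal D}\big(\delta_1(I)^2+\delta_2(I)^2\big)\le2\ell\|m(\delta)\|^2.$$
Summing over the groups completes the proof. $\square$

### B.3 The Learner

Let $S=(\psi_1,\dots,\psi_N)$. The learner has two stages.

**Stage 1.** A candidate $p=(p_1,\dots,p_N)$ is a tuple of distributions on $Y$. Define
$$\mu_p=\frac1N\sum_{i,y}p_i(y)\delta_{(\psi_i,y)},\qquad f(p)=Q(\mu_p),\qquad z(p)=(g(\mu_p),m(\mu_p))=\iint Z\,d\mu_p\,d\mu_p,$$
where $Z(e,e')=(V(e,e'),\Psi(e))$.

Let $\psi_{N+1}\in\Omega$ be arbitrary; it will serve as a replacement entry. Let $\mathcal V$ consist of the vectors $Z(e,e')$, $(\Psi(e),0)$ and $(0,\Psi(e))$ for $e,e'\in\{\psi_1,\dots,\psi_{N+1}\}\times Y$. We may take $R=4\sqrt\ell$ and $M=3(N+1)^2|Y|^2$, so $\Gamma=O(\ell)$. Run the mechanism of Section B.1 with
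$$K=\lceil\log_2(2(1+s)\Gamma R/\varepsilon)\rceil=O(\ell),\qquad\sigma=\frac{\varepsilon}{3K\Gamma}.$$
These parameters depend only on $\varepsilon$. Write the output as $\hat z_K=(\hat g,\hat m)$, and put $\hat v=\hat g+s\hat m$.

**Stage 2.** Let $\eta=\varepsilon/\ell$ and $\lambda=2s\ell^2/\varepsilon^2$. Define
$$A_i(u)=\eta\ln\sum_{y\in Y}e^{\langle u,\Psi(\psi_i,y)\rangle/\eta},\qquad A=\frac1N\sum_{i=1}^NA_i,\qquad J(u)=A(u)+\frac{\|u-\hat v\|^2}{2s}.$$
Draw $u$ with density proportional to $e^{-\lambda J(u)}$. Return the classifier $c_u(y\mid\psi)\propto e^{\langle u,\Psi(\psi,y)\rangle/\eta}$.

**Lemma B.5.** *$\mathbf E\,Q(\nu_S\otimes c_u)\ge\mathrm{opt}(S)-4\varepsilon$.*

*Proof.* Let $\mu=\mu_{\mathbf p}$ be the measure given by the maximizer in Stage 1. Write $m=m(\mu)$ and $v=g(\mu)+sm$. Lemma B.2 gives $\mathbf EQ(\mu)\ge\mathrm{opt}(S)-\varepsilon$.

Let $m_u=m(\nu_S\otimes c_u)$, and note that $m_u=\nabla A(u)$. By Lemma B.4,
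$$Q(\mu)-Q(\nu_S\otimes c_u)\le\langle v-sm_u,m-m_u\rangle.$$
Since $s\nabla J(u)=sm_u+u-\hat v$, the right-hand side equals
$$\langle v-\hat v,m-m_u\rangle+\langle u,m-m_u\rangle+s\langle\nabla J(u),m_u-m\rangle.\tag{6}$$
We bound the expectation of each term by $\varepsilon$.

For the first term, the vectors $(m,0)$, $(m_u,0)$, $(0,m)$ and $(0,m_u)$ lie in the convex hull of $\mathcal V$. The term is therefore at most $2(1+s)\|\hat z_K-\mathbf z\|_{\mathcal V}$. Its expectation is at most $\varepsilon$ by (4) and the choice of $K$.

For the second term, $\langle u,m\rangle\le A(u)$. Moreover, $A(u)-\langle u,m_u\rangle$ is $\eta$ times the average entropy of the distributions $c_u(\cdot\mid\psi_i)$. The term is thus at most $\eta\ln|Y|\le\varepsilon$.

For the third term, condition on Stage 1, which fixes $m$ and $\hat v$. Integration by parts gives
$$\lambda\,\mathbf E\langle\nabla J(u),m_u-m\rangle=\mathbf E\,\mathrm{tr}\,\nabla^2A(u)\le2\ell/\eta.$$
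The inequality holds because $\eta\nabla^2A_i$ is the covariance matrix of a vector of squared norm at most $2\ell$. So the third term of (6) has expectation at most $2s\ell/(\eta\lambda)=\varepsilon$. $\square$

**Lemma B.6.** *Replacing one entry of $S$ changes the distribution of $u$ by $O(\ell^5/(\varepsilon N))$ in total variation.*

*Proof.* By symmetry, suppose that $\psi_N$ is replaced by $\psi_{N+1}$.

*Stage 1.* Set $\nu_i=1/N$ for $i<N$, $\nu_N=(1-\theta)/N$ and $\nu_{N+1}=\theta/N$. A candidate is now a tuple of $N+1$ distributions on $Y$, with measure $\mu=\sum_{i,y}\nu_ip_i(y)\delta_{(\psi_i,y)}$. Let $f_\theta(p)=Q(\mu)$ and $z_\theta(p)=\iint Z\,d\mu\,d\mu$. The endpoints $\theta=0,1$ give the runs on the two samples.

View $G_\theta(p,a)$ as a polynomial in the masses of $\mu$. Its partial derivative with respect to the mass at $e$ is
$$F(e)=\langle g(\mu),\Psi(e)\rangle+\Big\langle a-\Lambda z_\theta(p),\ \int\big(Z(e,e')+Z(e',e)\big)\,d\mu(e')\Big\rangle.$$
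The second summand has absolute value at most $2\|a-\Lambda z_\theta(p)\|_{\mathcal V}$.

Let $\theta\in(0,1)$ and let $p$ maximize $G_\theta(\cdot,a)$. Every $\nu_i$ is positive, so first-order optimality forces $p_i$ to be supported on the maximizers of $F(\psi_i,\cdot)$. Therefore
$$\partial_\theta G_\theta(p,a)=\frac1N\Big(\max_yF(\psi_{N+1},y)-\max_yF(\psi_N,y)\Big).$$
Define
$$H(g,m)=\frac1N\Big(\max_y\langle g,\Psi(\psi_{N+1},y)\rangle-\max_y\langle g,\Psi(\psi_N,y)\rangle\Big).$$
This function is $(2/N)$-Lipschitz with respect to $\|\cdot\|_{\mathcal V}$, and (5) holds with $B=4/N$. We have $K\Gamma=O(\ell^2)$, $2^K/R=O(\ell^3/\varepsilon)$ and $1/\sigma=O(\ell^2/\varepsilon)$. By Lemma B.3, the distribution of $\hat v$ changes by $O(\ell^5/(\varepsilon N))$.

*Stage 2.* Fix $\hat v$. Let $h=(A_{N+1}-A_N)/N$ and $J_\theta=J+\theta h$. Each $J_\theta$ is $(1/s)$-strongly convex, and $\|\nabla h\|^2\le8\ell/N^2$. The density proportional to $e^{-\lambda J_\theta}$ has logarithmic derivative $-\lambda(h-\mathbf E_\theta h)$ in $\theta$. By Lemma 3.3, the total variation distance between the endpoints is at most
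$$\frac\lambda2\sqrt{\frac s\lambda\cdot\frac{8\ell}{N^2}}=\frac{8\ell^{7/2}}{\varepsilon N}.$$
Adding the bounds for the two stages proves the lemma. $\square$

### B.4 Computing the Distributions

We first make the range of the learner finite. We have $u=\hat v-sm_u+s\nabla J(u)$, and all dimensions are $\mathrm{poly}(1/\varepsilon)$. By Lemma B.1, each coordinate of $W_K$ has second moment at most $\sigma^2$, so $\mathbf E\|\hat v\|\le\mathrm{poly}(1/\varepsilon)$. Integration by parts gives $\mathbf E\|\nabla J\|^2=\lambda^{-1}\mathbf E\,\mathrm{tr}\,\nabla^2J\le\mathrm{poly}(1/\varepsilon)$. Hence $\mathbf E\|u\|\le R_0$ for some $R_0=\mathrm{poly}(1/\varepsilon)$ independent of $S$.

If $\|u\|>R_0/\varepsilon$, which has probability at most $\varepsilon$, replace $u$ by $0$. Otherwise, round $u$ to a fixed rational grid, moving it by at most $\varepsilon\eta/\sqrt{2\ell}$. This multiplies each $c_u(y\mid\psi)$ by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Together, these operations change the expectation of $Q$ by $O(\varepsilon)$, and they cannot increase total variation distance. The resulting set $\mathcal C$ of classifiers has size $\exp(\mathrm{poly}(1/\varepsilon))$.

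By Lemmas B.5 and B.6, distributions $P_S$ on $\mathcal C$ satisfying both conditions of Lemma 5.2 exist, with absolute constants. These conditions are linear in the unknowns $P_S(c)$, once we add variables bounding $|P_S(c)-P_{S'}(c)|$. Compute $\mathrm{opt}(S)$ by enumeration and each $Q(\nu_S\otimes c)$ to precision $\varepsilon$. Relax the first condition by $O(\varepsilon)$ to absorb this error, and take rational bounds in both conditions.

Since $|\Omega^N|=\exp(\mathrm{poly}(1/\varepsilon))$, the result is a feasible rational linear program of size $\exp(\mathrm{poly}(1/\varepsilon))$ that depends only on $\varepsilon$. Solving it deterministically proves Lemma 5.2. $\square$

## C Proofs of Section 5.2

### C.1 Proof of Theorem 5.3

Steps 1 and 4, including the computation in Lemma 5.2, take $\exp(\mathrm{poly}(1/\varepsilon))$ time. Steps 2, 3 and 5 take $nd\cdot\mathrm{poly}(1/\varepsilon)$ time. The expected number of random bits needed to distinguish a string from all others is $O(\log n)$. So Step 6 takes $O(n(k+\log n))$ expected time. $\square$

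### C.2 Proof of Theorem 5.4

We may assume $n>1/\varepsilon$. Condition on $\omega_1,\dots,\omega_r$, and let
$$\Delta=\frac1{n^2}\sum_{x,x'}|w(x,x')-\langle\psi(x),\psi(x')\rangle|.$$
For a labeling $y$, let $\mu_y=\frac1n\sum_x\delta_{(\psi(x),y(x))}$. Then $|\mathrm{rev}(y)-Q(\mu_y)|\le\Delta$. Let $\nu_X$ be the distribution of the feature of a uniform point of $X$. The $N$ points sampled in Step 3 are independent and uniform.

*The sample has a good labeling.* Let $T^*$ be optimal, and let $y^*$ be the labeling given for it by Lemma 5.1. Label the sampled points by $y^*$. At most a $3/N$ fraction of index triples have a repeated index, and $|t|\le1$. Hence
$$\mathbf E\,\mathrm{opt}(S)\ge Q(\mu_{y^*})-6/N\ge\mathrm{rev}(T^*)-6/k-6/N-\Delta.\tag{7}$$

*The classifier generalizes.* We use the standard resampling argument (Bousquet and Elisseeff, 2002). Let $t_c(\psi,\psi',\psi'')$ be the mean of $t$ when the three labels are drawn independently from $c$. Fix distinct indices $i,j,h$. Form $S'$ by resampling these three entries, and let $c'\sim P_{S'}$. Since $d_{\mathrm{TV}}(P_S,P_{S'})\le3\tau$,
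$$\mathbf E\,t_c(\psi_i,\psi_j,\psi_h)\le\mathbf E\,t_{c'}(\psi_i,\psi_j,\psi_h)+6\tau=\mathbf E\,Q(\nu_X\otimes c)+6\tau.$$
The equality holds because $c'$ has the same distribution as $c$ and is independent of the three features. Averaging over index triples and applying Lemma 5.2,
$$\mathbf E\,Q(\nu_X\otimes c)\ge\mathbf E\,\mathrm{opt}(S)-O(\varepsilon)-6\tau-6/N.\tag{8}$$

*The trie retains the revenue.* Let $y$ be the labeling from Step 5. Suppose that $y(x)y(x')|y(x'')$. Then the strings of $x$ and $x'$ share a prefix that the string of $x''$ lacks, so $xx'|x''$ in $T$. Since $w\ge0$, we get $\mathrm{rev}(T)\ge\mathrm{rev}(y)$. Given $c$, distinct points have independent labels, so
$$\mathbf E\,\mathrm{rev}(T)\ge\mathbf E\,Q(\mu_y)-\Delta\ge\mathbf E\,Q(\nu_X\otimes c)-6/n-\Delta.\tag{9}$$

Each of $1/k$, $1/N$, $1/n$ and $\tau$ is $O(\varepsilon)$, and $\mathbf E\Delta\le4\varepsilon$ by (2). Combining (7)–(9) and averaging over the $\omega_i$ gives $\mathbf E\,\mathrm{rev}(T)\ge\mathrm{rev}(T^*)-O(\varepsilon)$. The theorem follows from (1). $\square$

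### C.3 Proof of Theorem 5.5

The bound $2n$ always holds. Both claims are trivial if $n\le1/\varepsilon+1$, so assume otherwise.

Fix $x$ and use the same random string in both runs. The feature maps agree. The $i$-th sample entries agree unless $x$ has the least $i$-th priority, which has probability $1/n$. Thus the samples $S$ and $S'$ differ in at most $N/n$ entries in expectation. By Lemmas 3.2 and 5.2, the two classifiers differ with probability at most
$$2\,\mathbf E\,d_{\mathrm{TV}}(P_S,P_{S'})\le 2N\tau/n.$$
If the classifiers agree, every remaining point receives the same string in both runs, so $T'=T-x$. This proves the second claim. It also gives
$$\mathbf E\,d_x(T,T')\le4N\tau+\mathbf E\,d_x(T,T-x).\tag{10}$$

Let $\mathrm{sib}(x)$ be the number of leaves in the sibling subtree of $x$ in $T$. Only addresses at or below the parent of $x$ contribute to $d_x(T,T-x)$. In that region, $T$ has $\mathrm{sib}(x)$ internal nodes and $T-x$ has $\mathrm{sib}(x)-1$. So $d_x(T,T-x)\le2\,\mathrm{sib}(x)$.

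To bound $\sum_x\mathrm{sib}(x)$, fix $x'$ and count the points $x$ whose sibling subtree contains $x'$. Each such $x$ is, for some position, the only point whose string first differs from that of $x'$ at that position. At most $4k$ positions lie within the address of $y(x')$.

For the later positions, condition on the labels and on the bits of $x'$. Suppose that $h$ other points have the label $y(x')$, and put $\zeta_i=h2^{-i}$. The probability that exactly one of them first differs from $x'$ at the $i$-th random bit is
$$h2^{-i}(1-2^{-i})^{h-1}\le2\zeta_ie^{-\zeta_i}\le4\int_{\zeta_i/2}^{\zeta_i}e^{-\zeta}\,d\zeta.$$
These bounds sum to at most $4$ over $i\ge1$. Hence $\mathbf E\sum_x\mathrm{sib}(x)\le(4k+4)n$. Averaging (10) over $x$, the average sensitivity under shared randomness is at most
$$4N\tau+8k+8=O(\varepsilon^{-1}\log^5(1/\varepsilon)).\qquad\square$$

### C.4 Proof of Corollary 5.6

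Fix a tree $T$ and a point $x$, and sort the other points $x'$ by $n_T(x,x')$. The $j$-th has $n_T(x,x')\ge j$. Let $\deg(x)=\sum_{x'\ne x}w(x,x')$. Since $w\le1$, we have $\sum_{x'\ne x}w(x,x')n_T(x,x')\ge\deg(x)^2/2$. Therefore
$$\mathrm{OPT}\ge\frac14\sum_x\deg(x)^2\ge\frac{w_X^2}n\ge\delta^2n^3.$$
Run AnnealHC with its accuracy set to a small constant multiple of $\varepsilon\delta^2$. $\square$

## D Proof of Theorem 6.1

We construct two datasets that differ by $O(\varepsilon n+1)$ deletions and require different trees.

**The datasets.** By scaling, assume $\alpha=\ln2$. Let $q=\lfloor n/5\rfloor\ge4$ and $h=\lceil2\cdot10^4\varepsilon q\rceil$, so that $h\le q/2$. Place groups $P_1,P_2,P_3,P_4$ at $-2,0,1,3$, with sizes $q,q',q,q$, where $q-h\le q'\le q+h$. All these datasets have between $n/2$ and $5q\le n$ points. The similarity within a group is $1$, and the similarities between groups are
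$$w_{23}=2^{-1},\qquad w_{12}=w_{34}=2^{-4},\qquad w_{13}=w_{24}=2^{-9},\qquad w_{14}=2^{-25}.$$

**Nearly optimal trees.** In each triple of distinct points, a tree keeps exactly one pair together, apart from the third point. The *loss* of the triple is its largest similarity minus the similarity of that pair. Let $\mathrm{loss}(T)$ be the sum over all unordered triples. By (1), $\mathrm{cost}(T)-\mathrm{loss}(T)$ does not depend on $T$.

A *quadruple* consists of one point from each group. Its *shape* in $T$ is the unordered rooted binary tree that $T$ induces on $\{1,2,3,4\}$. For a shape $\phi$, let $L(\phi)$ be the loss of a tree obtained by replacing each leaf of $\phi$ with a tree on the corresponding group. In such a tree, only triples meeting three different groups incur loss. Counting only these triples in an arbitrary tree gives
$$\mathrm{loss}(T)\ge\mathbf E\,L(\text{shape in $T$ of a uniformly random quadruple}).\tag{11}$$

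Let $\kappa=2^{-4}-2^{-9}=31/512$. The shapes have the following losses.

- The shape $\phi_+=(((2,3),1),4)$ has $L=\kappa q^3$.
- The shape $\phi_-=(((2,3),4),1)$ has $L=\kappa q^2q'$.
- The shape $((2,3),(1,4))$ has $L\ge\kappa q^2(q+q')$.
- Every other shape fails to keep $2$ and $3$ together in $\{1,2,3\}$ or in $\{2,3,4\}$. It has $L\ge\frac7{16}q^2q'\ge\kappa q^2(q+q')$, because $q'\ge q/2$.

Thus, for $q'=q\pm h$, the shape $\phi_\pm$ beats every other shape by at least $\kappa q^2h$. The optimal loss is at most $L(\phi_\pm)$. By (11) and the accuracy of the algorithm, a random quadruple has a shape other than $\phi_\pm$ in the output with probability at most
$$\frac{\varepsilon(5q)^3}{\kappa q^2h}\le\frac18.\tag{12}$$

**A chain of deletions.** Let $\beta$ be the largest average sensitivity among the datasets obtained from the one with $q'=q+h$ by deleting at most $2h$ points of $P_2$. In each of them, $P_2$ contains at least a seventh of the points. So some $x\in P_2$ has $\mathrm{EM}_x\le7\beta$. Starting from $q'=q+h$, delete such a point $2h$ times. Gluing optimal couplings gives jointly distributed outputs $T_0,\dots,T_{2h}$, with consecutive outputs at expected distance at most $7\beta$.

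Consider trees $T,T'$ before and after deleting $x$, and a point $x'\ne x$. If the address of the parent of $x'$ in $T$ is not counted in $d_x(T,T')$, then $x'$ has the same address in both trees. Hence at most $2d_x(T,T')$ remaining points change address. In expectation, at most $28h\beta$ points of the final dataset have different addresses in $T_0$ and $T_{2h}$.

Independently choose a uniform quadruple from the final dataset. By (12), its shape in $T_{2h}$ is $\phi_-$ with probability at least $7/8$. Since $(q+h)/(q-h)\le3$, its shape in $T_0$ is $\phi_+$ with probability at least $5/8$. The shapes therefore differ with probability at least $1/2$, and in that case one of the four points has changed address.

Each point belongs to the quadruple with probability at most $2/q$. Thus $28h\beta\cdot2/q\ge1/2$, and
$$\beta\ge\frac q{112h}=\Omega(\min\{n,1/\varepsilon\}).\qquad\square$$
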